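# A Short Convergence Proof for a Sparse Quasi-Newton Method Based on Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse quasi-Newton method of Cao and An combines an update from Broyden's convex family, built on an exact Hessian–vector product, with a positive definite matrix completion. We give a short, self-contained proof of its local linear and Q-superlinear convergence. The Hessian is assumed to be positive definite near the solution and Lipschitz continuous at it, and the initial point and matrix are assumed to be close to the solution and its inverse Hessian. One block identity treats the whole convex family, and one decreasing sequence gives both convergence results. The original analysis also uses a Lipschitz bound but does not list it as an assumption. We show by an example that continuity of the Hessian alone is not enough.

**Keywords:** sparse quasi-Newton method; matrix completion; automatic differentiation; Broyden's convex family; superlinear convergence

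**MSC:** 65K05; 90C06; 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is twice continuously differentiable and its Hessian has a known sparsity pattern. A quasi-Newton method with unit steps computes $x_{k+1}=x_k-H_k\nabla f(x_k)$, where $H_k$ approximates the inverse Hessian. The local theory of the Davidon–Fletcher–Powell (DFP) and Broyden–Fletcher–Goldfarb–Shanno (BFGS) updates goes back to Broyden, Dennis and Moré [1] and Dennis and Moré [2].

These updates produce dense matrices. To exploit sparsity, Yamashita [3] introduced the matrix completion quasi-Newton (MCQN) method, which keeps only selected entries of the updated matrix and fills in the others by maximizing the determinant. He proved local and superlinear convergence for the DFP update, and Dai and Yamashita [4] extended this to Broyden's convex family. Kanamori and Ohara [5] interpreted the method in terms of Bregman projections.

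Cao and An [6] replaced the gradient difference in MCQN by the product $\nabla^2f(x_{k+1})(x_{k+1}-x_k)$, which automatic differentiation supplies. Their Theorems 1 and 2 establish local linear and superlinear convergence. The proof adapts [4] and is based on the trace and log-determinant function of Byrd and Nocedal [7]. It uses trace and determinant formulas from [8], twelve auxiliary scalar sequences, a lemma from [3], a case distinction on the Broyden parameter, and the Dennis–Moré theorem.

The purpose of this paper is to prove the same two theorems more simply, for a Hessian that is positive definite near the solution and Lipschitz continuous at it. First, in a suitable basis the updated matrix is block diagonal, and the decrease of the Byrd–Nocedal function is a sum of three visibly nonnegative terms. Second, this decrease never has to be estimated: its sign gives linear convergence, and its zero set gives superlinear convergence by compactness. The proof uses only elementary linear algebra and calculus.

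Several ingredients have earlier sources. The completion inequality (Proposition 1) is the one used in [3,4,6]. For dense updates, Rodomanov and Nesterov [9,10] compare the update with a matrix that satisfies the secant equation exactly and then account for the change of that matrix, as we do. The inequality in our Lemma 1 also follows from their quantitative bound [10, Lemma 3.4], which they prove by a longer computation in order to obtain explicit rates. The normalization in Lemma 1 is classical in the eigenvalue analysis of updates [11]. Kumada, Marumo and Takeda [12] use the resulting block form for BFGS, and they also add a multiple of the error to a matrix potential. Our contribution is the identity (4) for the whole family and the short route from it to the two theorems.

Section 2 treats the update and Section 3 the completion. Section 4 proves the two theorems. Section 5, which is not needed for the proof, shows that the Lipschitz condition cannot simply be omitted. Section 6 concludes.

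Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $A\succ0$ means that $A$ is symmetric positive definite.

## 2. The Symmetric Rank-Two Update

Let $H\succ0$, $A\succ0$, $s\ne0$ and $\phi\in[0,1]$, and put $w=As$. Broyden's convex family is

$$U(H,A,s,\phi)=H-\frac{Hww^TH}{w^THw}+\frac{ss^T}{s^Tw}+\phi\,vv^T,\qquad v=\sqrt{w^THw}\left(\frac{s}{s^Tw}-\frac{Hw}{w^THw}\right). \tag{2}$$

The value $\phi=0$ gives DFP and $\phi=1$ gives BFGS. The matrix $U$ depends continuously on its arguments and does not change when $s$ is rescaled. Define

$$\psi_A(H)=\operatorname{tr}(AH)-\ln\det H. \tag{3}$$

**Lemma 1.** *The matrix $U=U(H,A,s,\phi)$ is positive definite, and*

$$\Delta(H,A,s,\phi):=\psi_A(H)-\psi_A(U)\ge0 .$$

*If $\Delta(H,A,s,\phi)=0$, then $Hw=s$.*

**Proof.** Scale $s$ so that $s^TAs=1$, and choose a matrix $T$ with first column $s$ and $T^TAT=I$. Replace $H,A,s$ by $T^{-1}HT^{-T}$, $T^TAT$, $T^{-1}s$. Then $w$ becomes $T^Tw$, the numbers $s^Tw$ and $w^THw$ are unchanged, and $U$ becomes $T^{-1}UT^{-T}$. Neither $\Delta$ nor the validity of $Hw=s$ is affected. We may therefore assume that $A=I$ and $s=w=(1,0,\dots,0)^T$.

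Write $H$ in block form, with first entry $a>0$ and Schur complement $S\succ0$. Then $v=-(0,p^T)^T/\sqrt a$, and (2) gives

$$H=\begin{pmatrix}a&p^T\\ p&S+pp^T/a\end{pmatrix},\qquad U=\begin{pmatrix}1&0\\ 0&S+\phi\,pp^T/a\end{pmatrix}\succ0 .$$

Since $\det H=a\det S$ and $\det U=(1+\phi\,p^TS^{-1}p/a)\det S$, we obtain

$$\Delta=(a-1-\ln a)+(1-\phi)\frac{\|p\|^2}{a}+\ln\left(1+\phi\,\frac{p^TS^{-1}p}{a}\right). \tag{4}$$

All three terms are nonnegative. The first vanishes only if $a=1$, and the other two vanish together only if $p=0$. These two conditions say that $Hw=s$. □

## 3. The Algorithm and the Completion Step

Let $F\subseteq\{1,\dots,n\}^2$ be a symmetric index set that contains the diagonal and satisfies $(\nabla^2f(x))_{ij}=0$ for all $x$ and all $(i,j)\notin F$. For $X\succ0$, let $\mathcal C(X)$ be the solution of

$$\max\ \det H\quad\text{s.t.}\quad H_{ij}=X_{ij}\ \text{ for }(i,j)\in F,\qquad H\succ0 . \tag{5}$$

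We recall why it is well defined (see [13]). The positive semidefinite matrices that agree with $X$ on $F$ have a fixed diagonal, so they form a compact set. This set contains $X$, so the determinant attains a positive maximum on it. The function $\ln\det H$ is strictly concave with gradient $H^{-1}$. Hence the maximizer is unique, and it is the only feasible matrix with $(H^{-1})_{ij}=0$ for all $(i,j)\notin F$.

In particular, the constraints of problem (18) in [6] admit only the matrix $\mathcal C(X)$, so that formulation of the completion is equivalent to (5). Chordality of $F$ makes $\mathcal C(X)$ cheap to compute but is not needed below.

**Algorithm 1** (Cao and An [6])

- **Step 0.** Choose $x_0\in\mathbb R^n$ and $H_0\succ0$. Set $k=0$.
- **Step 1.** Stop if $\nabla f(x_k)=0$.
- **Step 2.** Set $s_k=-H_k\nabla f(x_k)$ and $x_{k+1}=x_k+s_k$.
- **Step 3.** With $A_k=\nabla^2f(x_{k+1})$, $w_k=A_ks_k$ and any $\phi_k\in[0,1]$, set $H_k^{AD}=U(H_k,A_k,s_k,\phi_k)$.
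- **Step 4.** Set $H_{k+1}=\mathcal C(H_k^{AD})$.
- **Step 5.** Increase $k$ by one and return to Step 1.

Only the product $w_k$ and the entries of $H_k^{AD}$ on $F$ need to be computed. A positive stopping tolerance merely truncates the sequence. In [6], $H_0^{-1}$ is also required to vanish outside $F$, which we do not need.

**Proposition 1.** *If $A\succ0$ vanishes outside $F$, then $\psi_A(\mathcal C(X))\le\psi_A(X)$ for every $X\succ0$.*

**Proof.** The trace in (3) involves only entries on $F$, where $\mathcal C(X)$ and $X$ agree. Moreover, $\det\mathcal C(X)\ge\det X$ because $X$ is feasible in (5). □

## 4. Local and Superlinear Convergence

Let $x^*$ solve (1), and write $A^*=\nabla^2f(x^*)$, $H^*=(A^*)^{-1}$ and $\epsilon_k=\|x_k-x^*\|$.

**Assumption 1.** *There are positive constants $b,m,M,L$ such that, on $\Omega=\{x:\|x-x^*\|\le b\}$:*

*(i) $f$ is twice continuously differentiable;*

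*(ii) $m\|u\|^2\le u^T(\nabla^2f(x))^{-1}u\le M\|u\|^2$ for all $u\in\mathbb R^n$;*

*(iii) $\|\nabla^2f(x)-A^*\|\le L\|x-x^*\|$.*

Conditions (i) and (ii) form Assumption 1 of [6]. Condition (iii) is a weaker form of inequality (32) of [6], which is used in the proof there and presented as a consequence of (i) and (ii). It does not follow from them, and Section 5 shows that both theorems are false under (i) and (ii) alone.

By (ii), the Hessians on $\Omega$ lie in the compact set $\mathcal A$ of symmetric matrices with eigenvalues in $[1/M,1/m]$. By (iii) and $\nabla f(x^*)=0$, for $x_k\in\Omega$ we have

$$\nabla f(x_k)=A^*(x_k-x^*)+r_k,\qquad\|r_k\|\le\tfrac12L\epsilon_k^2 . \tag{6}$$

We measure the error of a matrix $H\succ0$ by

$$\Psi(H)=\psi_{A^*}(H)-\psi_{A^*}(H^*)=\sum_{i=1}^n(\lambda_i-1-\ln\lambda_i)\ge0,$$

where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $(A^*)^{1/2}H(A^*)^{1/2}$. The function $\lambda-1-\ln\lambda$ vanishes only at $1$ and tends to infinity at both ends of $(0,\infty)$. Hence the sets $K_\delta=\{H\succ0:\Psi(H)\le\delta\}$ are compact and shrink to $\{H^*\}$ as $\delta\downarrow0$.

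**Theorem 1.** *Let Assumption 1 hold and let $\rho\in(0,1)$. There is $\tau>0$ such that, whenever $\|x_0-x^*\|\le\tau$ and $\|H_0-H^*\|\le\tau$, Algorithm 1 is well defined for every choice of $\phi_k\in[0,1]$, and at every iteration*

$$\|x_{k+1}-x^*\|\le\rho\,\|x_k-x^*\| . \tag{7}$$

**Proof.** Choose $\delta>0$ so that $\|I-HA^*\|\le\rho/2$ on $K_\delta$. Let $c$ bound both $\|H\|$ and $\|U(H,A,s,\phi)-H\|$ on the compact set

$$Z=K_\delta\times\mathcal A\times\{s:\|s\|=1\}\times[0,1].$$

Define

$$W_k=\Psi(H_k)+\frac{ncL}{1-\rho}\,\epsilon_k,\qquad\Delta_k=\Delta(H_k,A_k,s_k,\phi_k),$$

and take $\tau\le\min\{b,\rho/(cL)\}$ so small that the initial conditions imply $W_0\le\delta$.

Suppose that $W_k\le\delta$, $\epsilon_k\le\tau$ and $\nabla f(x_k)\ne0$. Then $H_k\in K_\delta$, and (6) gives

$$\epsilon_{k+1}=\|(I-H_kA^*)(x_k-x^*)-H_kr_k\|\le\tfrac12\rho\,\epsilon_k+\tfrac12cL\epsilon_k^2\le\rho\,\epsilon_k .$$

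Thus (7) holds and $x_{k+1}\in\Omega$. Consequently $A_k\in\mathcal A$ and $\|A_k-A^*\|\le L\epsilon_k$, and Steps 3 and 4 are well defined. By Proposition 1 and the definition (3),

$$\begin{aligned}\Psi(H_{k+1})\le\Psi(H_k^{AD})&=\Psi(H_k)-\Delta_k+\operatorname{tr}\big((A^*-A_k)(H_k^{AD}-H_k)\big)\\ &\le\Psi(H_k)-\Delta_k+ncL\,\epsilon_k .\end{aligned}$$

Adding $ncL/(1-\rho)$ times (7) yields

$$W_{k+1}\le W_k-\Delta_k . \tag{8}$$

Since $\Delta_k\ge0$ by Lemma 1, we have $W_{k+1}\le\delta$ and $\epsilon_{k+1}\le\tau$. The theorem follows by induction. □

**Theorem 2.** *Under the hypotheses of Theorem 1 and with the same $\tau$, either Algorithm 1 stops at $x^*$, or*

$$\lim_{k\to\infty}\frac{\|(H_k-H^*)w_k\|}{\|w_k\|}=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0 . \tag{9}$$

**Proof.** By (ii), $x^*$ is the only stationary point in $\Omega$, so we may assume that the sequence is infinite. From (8) and $W_k\ge0$ we get $\Delta_k\to0$. The points $(H_k,A_k,s_k/\|s_k\|,\phi_k)$ lie in the compact set $Z$, on which $\Delta$ is continuous. Every limit point $(H,A,s,\phi)$ therefore has $\Delta=0$, and so $HAs=s$ by Lemma 1. Hence

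$$H_kw_k-s_k=o(\|s_k\|). \tag{10}$$

The first limit in (9) follows from (10), $A_k\to A^*$, $\|w_k\|\ge\|s_k\|/M$ and

$$(H_k-H^*)w_k=(H_kw_k-s_k)+H^*(A^*-A_k)s_k .$$

For the second limit, Step 2 and (6) give

$$H_k^{-1}(H_kw_k-s_k)=A_ks_k+\nabla f(x_k)=A^*(x_{k+1}-x^*)+(A_k-A^*)s_k+r_k .$$

Since $\|s_k\|\le2\epsilon_k$ and $H^{-1}$ is bounded on $K_\delta$, the left side is $o(\epsilon_k)$ by (10). The last two terms on the right are $O(\epsilon_k^2)$. Therefore $\epsilon_{k+1}=o(\epsilon_k)$. □

**Remark 1.** The proofs use only two facts about $A_k$, namely $A_k\in\mathcal A$ and $\|A_k-A^*\|\le L\epsilon_k$. Both also hold for $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, in which case $w_k=\nabla f(x_{k+1})-\nabla f(x_k)$. Under Assumption 1, the same argument therefore covers the MCQN methods of [3,4].

## 5. An Example Without the Lipschitz Condition

We show that condition (iii) cannot be deleted, although we do not claim that it is the weakest possible hypothesis. We first prescribe the iterates and then interpolate a function, an approach also used in [14] for a different question about BFGS.

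**Proposition 2.** *There is a twice continuously differentiable $f:\mathbb R^2\to\mathbb R$, with all Hessian eigenvalues in $[1/2,3/2]$, $x^*=0$ and $H^*=I$, that has the following property. Some run of Algorithm 1 with $F=\{1,2\}^2$ and $\phi_k\equiv1$ satisfies $x_k\to0$, $H_k=I$ for infinitely many $k$, and*

$$\limsup_{k\to\infty}\|x_{k+1}\|/\|x_k\|=1/2 .$$

Restarting this run at late indices with $H_k=I$ gives initial data arbitrarily close to $(x^*,H^*)$. For these data, (7) fails for every $\rho<1/2$, and the convergence is not Q-superlinear.

**Proof.** *The sequences.* Define points $q_k\in\mathbb R^2$, with increments $d_k=q_{k+1}-q_k$, in consecutive cycles $j=1,2,\dots$. The $j$th cycle starts at the origin and makes $j$ *outward* moves with $d_k\perp q_k$ and $\|d_k\|^2=1/(2j)$, reaching a point of squared norm $1/2$. It ends with one *return* move $d_k=-q_k$. The first move of the next cycle is taken parallel to this return move.

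Choose nonzero multiples $s_k$ of $d_k$ such that $\|s_{k+1}\|=\|s_k\|/(k+3)$ if move $k$ is outward, and $s_{k+1}=-s_k/3$ if it is a return. Put

$$H_k=I+q_kq_k^T,\qquad x_k=-\sum_{i\ge k}s_i,\qquad g_k=-H_k^{-1}s_k,\qquad w_k=H_{k+1}^{-1}s_k .$$

For an outward move, $g_k=-s_k$ and $x_{k+1}=o(\|s_k\|)$, so $x_k=-s_k+o(\|s_k\|)$. Also,

$$\|w_k-s_k\|\le\|(H_{k+1}-I)s_k\|=\|q_{k+1}\|\,\|d_k\|\,\|s_k\|=o(\|s_k\|).$$

For a return move, $g_k=-\frac23s_k$ and $w_k=s_k$. The next move is outward, so $x_{k+1}=\frac13s_k+o(\|s_k\|)$ and $x_k=-\frac23s_k+o(\|s_k\|)$.

This gives the stated upper limit and $g_k-x_k=o(\|x_k\|)$. With $u=s_k/\|s_k\|$ and $y=(w_k-s_k)/\|s_k\|$, the symmetric matrices

$$G_{k+1}=I+yu^T+uy^T-(y^Tu)uu^T$$

satisfy $G_{k+1}s_k=w_k$ and tend to $I$.

*The function.* Take $k_0\ge1$ so large that $0<\|x_{k+1}\|\le\frac23\|x_k\|$ for $k\ge k_0$. The closed discs with centers $x_k$ and radii $\|x_k\|/6$ are then disjoint and avoid the origin. Let $\chi$ be a smooth function that equals $1$ near $0$ and is supported in the disc of radius $1/6$ about $0$. Set

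$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge k_0}\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)\Big[(g_k-x_k)^T(x-x_k)+\tfrac12(x-x_k)^T(G_k-I)(x-x_k)\Big].$$

The derivatives of order $i\le2$ of the $k$th summand are uniformly $o(\|x_k\|^{2-i})$. As the supports are disjoint, the series converges in the $C^2$ norm. Thus $\nabla f(0)=0$ and $\nabla^2f(0)=I$, and the eigenvalue bounds hold if $k_0$ is large enough. Moreover, $\nabla f(x_k)=g_k$ and $\nabla^2f(x_k)=G_k$ for $k\ge k_0$.

*The run.* For $k\ge k_0$ we have $x_{k+1}=x_k-H_k\nabla f(x_k)$ and $w_k=\nabla^2f(x_{k+1})s_k$, and the completion changes nothing. It remains to show that $H_{k+1}$ equals $U=U(H_k,G_{k+1},s_k,1)$.

Both matrices map $w_k$ to $s_k$, and both differ from $H_k$ by a matrix of the form $s_kz^T+zs_k^T$. For $U$, this holds because the terms in $H_kw_kw_k^TH_k$ cancel in (2) when $\phi=1$. For $H_{k+1}$, it holds because $H_{k+1}-H_k=d_k\bar q^T+\bar qd_k^T$ with $\bar q=(q_k+q_{k+1})/2$.

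Hence $E=H_{k+1}-U$ has the form $s_kz^T+zs_k^T$ and satisfies $Ew_k=0$. Since $s_k^Tw_k>0$, the equation $w_k^TEw_k=0$ gives $z^Tw_k=0$, and then $Ew_k=0$ gives $z=0$. So $(x_k,H_k)_{k\ge k_0}$ is a run of Algorithm 1. □

## 6. Conclusions

When the Hessian is positive definite near the solution and Lipschitz continuous at it, the local linear and superlinear convergence of the method of Cao and An both follow from the single inequality (8). That inequality rests on the identity (4) and on the fact that the completion preserves the relevant trace and does not decrease the determinant. The argument covers arbitrary parameters $\phi_k\in[0,1]$ and, unlike the analyses of dense updates in [9,10], does not aim at an explicit superlinear rate. With a merely continuous Hessian, both conclusions can fail.
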